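\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\RR{\mathbb R}\def\PP{\mathbb P}\def\EE{\mathbb E}\def\one{\mathbf 1}
\def\op{\mathrm{op}}\def\cR{\mathcal R}
\DeclareMathOperator{\Tr}{Tr}\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\sr}{sr}\DeclareMathOperator{\cl}{cl}

\title{Bivariate Matrix-valued Linear Regression (BMLR): Locally Optimal Performance in Every Norm without Orthogonality or Conditioning Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $T$ observations $Y_t=A^*X_tB^*+E_t$, where $A^*\in\RR_+^{n\times m}$ has rows summing to one, $B^*\in\RR^{q\times p}$, and the noise is Gaussian. The known entrywise, operator and Frobenius bounds in this model require an orthogonal design, hence $T\ge mq$. For Gaussian predictors and a signal above an explicit threshold, we bound the error of a polynomial-time estimator of each factor in every norm. The factors may have any shape, rank and condition number, and $T$ may be as small as a constant times $q/\rk A^*+m/\rk B^*+\log(m+q)$.

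A local minimax bound in the small-noise limit shows that these rates are optimal, up to constant factors in the error and in $T$. For $T\gtrsim m+q$ they sharpen the bounds known under orthogonality. For smaller $T$ a new term appears, which measures the cost of not knowing the other factor.
\end{abstract}

\section{Introduction}

Images, networks and spatial panels lead to regression problems in which each observation is a pair of large matrices, while the number of observations is small. The bivariate matrix-valued linear regression (BMLR) model links a predictor $X_t\in\RR^{m\times q}$ to a response $Y_t\in\RR^{n\times p}$ by
\begin{equation}\label{eq:model}
Y_t=A^*X_tB^*+E_t,\qquad t=1,\dots,T.
\end{equation}
The entries of the $E_t$ are independent $\mathcal N(0,\sigma^2)$ variables. The matrix $B^*\in\RR^{q\times p}$ is arbitrary. The matrix $A^*\in\RR_+^{n\times m}$ satisfies $A^*\one=\one$, which fixes the scale of the two factors. We ask how accurately each factor can be estimated, for a given pair $(A^*,B^*)$ and a given sample size.

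\subsection{Context}

Bettache \cite{Bet} studies \eqref{eq:model} under the orthogonality assumption
\[
\text{(ORT)}\qquad \sum_t\mathrm{vec}(X_t)\mathrm{vec}(X_t)^\top=T\,I_{mq}.
\]
Write $\|\cdot\|_+$ for the largest absolute entry. At a fixed confidence level, Theorems 3.3 and 3.6 of \cite{Bet} give errors of order
\begin{equation}\label{eq:old}
\frac{\sigma\psi}{\sqrt T}\sqrt{\frac mn}\ \text{ for }B^*,\qquad
\frac{\sigma\sqrt{(1+m/n)\log(enm)}}{\sqrt{Tpq}\;\bar b}\ \text{ for }A^*\text{ in }\|\cdot\|_+ .
\end{equation}
Here $\psi^2$ equals $\log(epq)$, $p+q$ or $pq$ for the maximum, operator or Frobenius norm, and $\bar b$ is the mean entry of $B^*$, assumed positive.

ORT forces $T\ge mq$. For square matrices of size $m$, this means $m^4$ scalar responses for about $2m^2$ parameters. Moreover, the second bound in \eqref{eq:old} is void when the entries of $B^*$ cancel, and no lower bound accompanies either rate.

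\subsection{Related works}

\textbf{Likelihood Methods:} Hoff \cite{Hoff} and Ding and Cook \cite{DC} fit bilinear models by alternating updates. Bettache and Butucea \cite{BB} treat prediction in a two-sided model that allows a single observation.\\
\textbf{Kronecker Product Factorization:} Chen and Tang \cite{CT} factor the unstructured least squares estimator with the rearrangement of \cite{VP}. Like \cite{Bet}, they need $T\ge mq$. Our spectral step uses the same rearrangement.\\
\textbf{Low-rank Recovery:} For $T\gtrsim m+q$, Gaussian designs are restricted isometries on matrices of bounded rank \cite{CP}, which yields Frobenius bounds for the product of the two factors. This property fails for smaller $T$. From this literature we borrow alternating updates on fresh batches \cite{JNS}, Gauss--Newton iterations \cite{LZ}, and the use of a final linear step to reach finer norms \cite{CK}.\\
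\textbf{Matrix Normal Models:} Our preconditioner is a truncated form of flip-flop whitening \cite{Dut}. Franks et al.\ \cite{FORW} use norms of Gaussian Kronecker sums to estimate separable covariances from few matrices, and we take that idea from them. Tail sums of singular values play a similar role in randomized low-rank approximation \cite{HMT}.

\subsection{Summary of Contributions}

\textbf{Noiseless Case:} Proposition~\ref{prop:pop} determines the sample size for exact recovery, up to a constant factor and an additive logarithm.\\
\textbf{Upper Bounds in Every Norm:} Theorem~\ref{thm:up}, our main result, controls both factors with no assumption on their shapes, their condition numbers or the signs in $B^*$.\\
\textbf{Matching Lower Bounds:} Theorem~\ref{thm:low} shows that these rates cannot be improved near any pair at which they are defined and $A^*$ has positive entries.\\
\textbf{Comparison with the Orthogonal Theory:} Under a signal condition, Corollaries~\ref{cor:large} and~\ref{cor:sparse} sharpen the dense and sparse bounds of \cite{Bet}. They hold under ORT, and also with $T\gtrsim m+q$ Gaussian predictors.

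\section{Analysis at the population level}\label{sec:pop}

\begin{assumption}[Gaussian design]\label{ass:G}
The entries of $X_1,\dots,X_T$ are independent $\mathcal N(0,1)$ variables, independent of the noise.
\end{assumption}

Without noise, only the ranks of the factors matter.

\begin{proposition}\label{prop:pop}
Let $\sigma=0$ and $B^*\ne0$. There is an absolute constant $K$ such that, under Assumption~\ref{ass:G}, the procedure of Section~\ref{sec:def} returns $(A^*,B^*)$ with probability at least $0.9$ whenever
\[
T\ge K\Big(\frac{q}{\rk A^*}+\frac{m}{\rk B^*}+\log(m+q)\Big).
\]
Conversely, suppose that $A^*$ has positive entries and $T<\max\{q/\rk A^*,\ (m-1)/\rk B^*\}$. Then $(A^*,B^*)$ is not identifiable for any design.
\end{proposition}

\section{Analysis at the sample level}\label{sec:sample}

We write $s_1(M)\ge s_2(M)\ge\cdots$ for singular values, $\|M\|_*$ for the nuclear norm, $\sr(M)=\|M\|_F^2/\|M\|_\op^2$ for the stable rank, and $\langle M,M'\rangle=\Tr(M^\top M')$. The letter $G$ denotes a matrix of independent $\mathcal N(0,1)$ entries, of the size required by the context. We put $\Pi_0=I_m-\one\one^\top/m$.

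\subsection{Definition of the estimators}\label{sec:def}

The procedure depends on three absolute constants $h_0$, $C_1$ and $\eta$, fixed in the proof. Split the sample into eleven batches of size $N=\lfloor T/11\rfloor$, and set
\[
r=\lceil q/(\eta^2N)\rceil,\qquad \ell=\lceil m/(\eta^2N)\rceil .
\]
Sums over $t$ run over the current batch, and $[M_t]$ is the horizontal concatenation of the $M_t$ over that batch.

Let $\cl_i(M)$ be the symmetric contraction that multiplies the $k$th left singular vector of $M$ by $s_i(M)/s_k(M)$ for $k<i$, and is the identity on the orthogonal complement of these vectors ($0/0=1$). Thus $\cl_i(M)M$ has its singular values clipped at $s_i(M)$. For $U\in\RR^{n\times m}$, $V\in\RR^{q\times p}$ and square matrices $P,Q$, define the instrumental regressions
\[
\mathsf B(U,P)=\Big(\sum_tX_t^\top PX_t\Big)^{-1}\sum_tX_t^\top U^\top Y_t,\qquad
\mathsf A(V,Q)=\sum_tY_tV^\top X_t^\top\Big(\sum_tX_tQX_t^\top\Big)^{-1}.
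\]
If any operation below is undefined, the procedure returns zero.

\medskip\noindent\textbf{Step 1: Flattening (two batches).} Start from $L=I_n$ and $R=I_p$. An update at levels $(i,j)$ is
\[
(L,R)\leftarrow\big(\cl_i([Y_tR]),\ \cl_j([Y_t^\top L])\big).
\]
For $k=1,\dots,\lceil\log_2(r\wedge\ell)\rceil$, update with $i=j=\min(2^k,r,\ell)$, each time on $h_0$ new observations from the first batch. Then update at levels $(r,\ell)$ on the second batch.

\medskip\noindent\textbf{Step 2: First estimates (two batches).} Compute the leading singular value $\hat\lambda$ and singular vectors $\hat U,\hat V$ of the bilinear form
\[
Z(U,V)=N^{-1}\sum_t\langle LY_tR,UX_tV\rangle .
\]
Truncate the singular values of $\hat U$ at $\sqrt{6/r}$ and those of $\hat V$ at $\sqrt{6/\ell}$. Put $U_1=L\hat U$ and $V_1=\hat VR$. On the next batch compute
\[
\tilde A=\frac1N\sum_tY_tV_1^\top X_t^\top,\qquad \tilde B=\frac1{N\hat\lambda}\sum_tX_t^\top U_1^\top Y_t .
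\]
With $\tilde L=\cl_r(\tilde A)$ and $\tilde R=\cl_\ell(\tilde B^\top)$, set
\[
U_2=\tilde L^2\tilde A,\quad V_2=\tilde B\tilde R^2,\quad \bar\alpha=\|\tilde L\tilde A\|_F,\quad \bar\beta=\|\tilde B\tilde R\|_F,\quad \zeta=\frac{\sigma}{s_r(\tilde A)s_\ell(\tilde B)} .
\]

\noindent\textbf{Step 3: A well-conditioned core (three batches).} If $\zeta>\eta$, set $B^{(1)}=N^{-1}\sum_tX_t^\top U_2^\top Y_t$ and go to Step 4.

Otherwise let $L_0\in\RR^{r\times n}$ have rows $u_i^\top/s_i(\tilde A)$, $i\le r$, where the $u_i$ are the left singular vectors of $\tilde A$. Define $R_0\in\RR^{p\times\ell}$ symmetrically from $\tilde B$. Then $A_0=L_0\tilde A$ has orthonormal rows and $B_0=\tilde BR_0$ has orthonormal columns. Consider the convex set
\[
\mathcal K=\{(A',B'):\ \langle A',A_0\rangle=r,\ \|A'-A_0\|_\op\le C_1\eta,\ \|B'-B_0\|_\op\le C_1\eta\}.
\]
Start from $(A',B')=(A_0,B_0)$. Using one batch throughout, replace $(A',B')$ by
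\[
\arg\min_{(A'',B'')\in\mathcal K}\ \sum_t\|L_0Y_tR_0-A''X_tB'-A'X_tB''+A'X_tB'\|_F^2 ,
\]
and do so $\lceil\log_2(1/\zeta)\rceil$ times. If $\sigma=0$, take the limit of the iterates.

On the second batch form $F_t=A'X_tB'-L_0Y_tR_0$. Let $\Pi$ project on the eigenvectors of $\sum_tF_tF_t^\top$ for its $\lceil r/2\rceil$ smallest eigenvalues. On the third batch compute $B^{(1)}=\mathsf B(L_0^\top\Pi A_0,\ A_0^\top\Pi A')$.

\medskip\noindent\textbf{Step 4: Three regressions (one batch each).}
\[
A^{(2)}=\mathsf A(V_2,B^{(1)}V_2^\top),\qquad B^{(3)}=\mathsf B(U_2,U_2^\top A^{(2)}),\qquad A^{(4)}=\mathsf A(V_2,B^{(3)}V_2^\top).
\]

\noindent\textbf{Step 5: Normalization (one batch).} Put
\[
\tilde\Sigma=I_n+\frac{q}{N\bar\alpha^2}\tilde A\tilde A^\top,\qquad w=\frac{\tilde\Sigma^{-1}\one}{\one^\top\tilde\Sigma^{-1}\one},\qquad \bar A=\frac{A^{(4)}}{w^\top A^{(4)}\one}.
\]
The estimators are
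\[
\hat A=\bar A\,\Pi_0+\frac1m\one\one^\top,\qquad
\hat B=\frac{\sum_t\langle Y_t,U_2X_tV_2\rangle}{\sum_t\langle\bar AX_tB^{(3)},U_2X_tV_2\rangle}\,B^{(3)} .
\]

The computation consists of singular value decompositions, linear systems, and $O(\log(2+1/\zeta))$ convex least squares problems. It uses no knowledge of the ranks or spectra of the factors.

\subsection{Theoretical analysis with known variance}

For an effective sample size $\tau>0$, define the tail energies
\[
\alpha_\tau^2=\sum_{i>q/\tau}s_i(A^*)^2,\qquad \beta_\tau^2=\sum_{j>m/\tau}s_j(B^*)^2 .
\]
When both are positive, put
\[
\Sigma_A=I_n+\frac{q}{\tau\alpha_\tau^2}A^*A^{*\top},\qquad
\Sigma_B=I_p+\frac{m}{\tau\beta_\tau^2}B^{*\top}B^*,\qquad
\nu=\one^\top\Sigma_A^{-1}\one .
\]
Given norms on $\RR^{q\times p}$ and $\RR^{n\times m}$, the rates are
\begin{align*}
\cR_B(\tau)&=\frac{\sigma}{\sqrt\tau}\left(\frac{\EE\|G\Sigma_B^{1/2}\|}{\alpha_\tau}+\sqrt{\frac m\nu}\,\frac{\|B^*\|}{\beta_\tau}\right),\\
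\cR_A(\tau)&=\frac{\sigma}{\sqrt\tau}\left(\frac{\EE\|\Sigma_A^{1/2}G\Pi_0\|}{\beta_\tau}+\sqrt{\frac m\nu}\,\frac{\|A^*\Pi_0\|}{\beta_\tau}\right).
\end{align*}

\begin{theorem}\label{thm:up}
There are absolute constants $K,C$ with the following property. Let Assumption~\ref{ass:G} hold, put $\tau=T/K$, and suppose that
\begin{equation}\label{eq:cond}
\tau\ge\log(m+q),\qquad \alpha_\tau\beta_\tau>0,\qquad \tau\alpha_\tau^2\beta_\tau^2\ge\sigma^2(nm+pq).
\end{equation}
Then there is an event $\mathcal E$ of probability at least $0.9$ such that, for all norms,
\[
\EE\big[1_{\mathcal E}\|\hat B-B^*\|\big]\le C\,\cR_B(\tau),\qquad
\EE\big[1_{\mathcal E}\|\hat A-A^*\|\big]\le C\,\cR_A(\tau).
\]
In particular, for any fixed pair of norms, the errors are at most $20C\cR_B(\tau)$ and $20C\cR_A(\tau)$ with probability at least $0.8$.
\end{theorem}

The rate $\cR_B$ reflects three effects. First, the $q/\tau$ largest singular values of $A^*$ do not help, because they measure only part of each column of $B^*$. Second, the uncertainty on $A^*$ creates an error proportional to $B^*$, which appears in $\Sigma_B$. Third, the common scale must be learned from the row sums, which gives the last term.

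For the three usual norms, with $\theta=\beta_\tau\sqrt{\tau/m}$, standard Gaussian estimates give
\begin{align*}
\EE\|G\Sigma_B^{1/2}\|_F&\asymp\sqrt{pq}+\sqrt q\,\|B^*\|_F/\theta,\\
\EE\|G\Sigma_B^{1/2}\|_\op&\asymp\sqrt{p+q}+\sqrt q\,\|B^*\|_\op/\theta,\\
\EE\|G\Sigma_B^{1/2}\|_+&\lesssim\sqrt{\log(epq)}\,\big(1+\max_j\|B^*e_j\|_2/\theta\big).
\end{align*}
The next result shows that none of these effects comes from the procedure.

\begin{theorem}\label{thm:low}
There are absolute constants $K_1,c>0$ with the following property. Let Assumption~\ref{ass:G} hold, let $T\ge1$ be arbitrary, and put $\tau=K_1T$. Suppose that $A^*$ has positive entries and $\alpha_\tau\beta_\tau>0$. For every neighbourhood $\mathcal V$ of $(A^*,B^*)$ in the parameter space and every norm,
\[
\liminf_{\sigma\to0}\ \inf_{\check B}\ \sup_{(A,B)\in\mathcal V}\PP_{A,B}\big[\|\check B-B\|\ge c\,\cR_B(\tau)\big]\ge\frac13 .
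\]
The infimum is over all estimators, and $\cR_B$ is evaluated at $(A^*,B^*)$. The same holds for the first factor with $\cR_A(\tau)$.
\end{theorem}

Thus, when the noise is small and $T\ge\log(m+q)$, a single procedure using a constant multiple of $T$ observations matches, up to a constant, any procedure that uses $T$ observations and is tailored to the neighbourhood and to the norm.

\begin{corollary}\label{cor:large}
Suppose that $T\|A^*\|_F^2\|B^*\|_F^2\ge K\sigma^2(nm+pq)>0$. Assume either Assumption~\ref{ass:G} with $T\ge K(m+q)$, or ORT. There are polynomial-time estimators such that, for any fixed norm $\|\cdot\|\le\|\cdot\|_F$, with probability at least $0.8$,
\begin{align*}
\|\hat B-B^*\|&\le\frac{C\sigma}{\sqrt T}\left(\frac{\EE\|G\|}{\|A^*\|_F}+\sqrt{\frac mn}\right),\\
\|\hat A-A^*\|_+&\le\frac{C\sigma}{\sqrt T\,\|B^*\|_F}\left(\sqrt{\log(enm)}+\sqrt{\frac mn}\,\|A^*\|_+\right).
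\end{align*}
\end{corollary}

We always have $n/m\le\|A^*\|_F^2\le n$ and $\|B^*\|_F\ge\sqrt{pq}\,|\bar b|$, and $\EE\|G\|\asymp\psi$ for the three norms. So these bounds are never of larger order than \eqref{eq:old}. When $n=m=p=q$ and $A^*$ is close to the identity, the squared error for $B^*$ gains a factor $m$ in the operator and Frobenius norms. The bound for $A^*$ no longer involves $\bar b$.

\begin{remark}
For confidence $1-\delta$, run the procedure on $O(\log(1/\delta))$ disjoint groups and keep the estimate with the smallest median distance to the others \cite{HS}. The conclusion in probability of Theorem~\ref{thm:up} then holds with $\tau=T/(K'\log(e/\delta))$, for an absolute constant $K'$.
\end{remark}

\subsection{Sparse Case with Known Variance}

Since the norm is arbitrary, sparse bounds need no new analysis.

\begin{corollary}\label{cor:sparse}
In the setting of Corollary~\ref{cor:large}, let $B^*$ have at most $k$ nonzero entries, and let $\hat B^S$ keep the $k$ entries of $\hat B$ that are largest in absolute value. With probability at least $0.8$,
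\[
\|\hat B^S-B^*\|_F^2\le\frac{C\sigma^2}{T}\left(\frac{k\log(epq/k)}{\|A^*\|_F^2}+\frac mn\right).
\]
\end{corollary}

The corresponding rate in \cite[Theorem 3.7]{Bet}, which does not require knowing $k$, is $\sigma^2mk\log(epq)/(nT)$.

\section{Examples}

We evaluate the rates in two cases with $n=m=p=q\ge4$ and $2\le\tau\le m$.

\textbf{Dense Positive Factors:} Let $\mathsf H$ be a Sylvester--Hadamard matrix whose constant row is replaced by zeros. Take $B^*=\one\one^\top+\mathsf H/2$ and $A^*=B^*/m$. Both have bounded stable rank, yet $\alpha_\tau\asymp1$ and $\beta_\tau\asymp m$, while $\nu\asymp\tau$. The rate $\cR_B(\tau)$ has order $\sigma m/\sqrt\tau$ in Frobenius norm, $\sigma\sqrt{\log m/\tau}$ in maximum norm, and $\sigma m/\tau$ in operator norm. The first two coincide with \eqref{eq:old}, and now hold for $T\gtrsim\log m+\sigma^2$ instead of $T\ge m^2$. The third shows that the operator rate $\sigma\sqrt{m/T}$ of \eqref{eq:old} cannot be extended below $T\asymp m$.

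\textbf{Cost of the Unknown Factor:} Take $A^*=I/2+\one\one^\top/(2m)$ and $B^*=\mathrm{diag}(\mu,1,\dots,1)$ with $\mu\ge1$. If $A^*$ were known, least squares would have Frobenius error of order $\sigma\sqrt{m/T}$. Here $\cR_B(\tau)\asymp\sigma(\sqrt{m/\tau}+\mu/\tau)$, so the loss is unbounded in $\mu$. It disappears once $\tau>m$.

\subsection*{Conclusion}

Under a Gaussian design, the local difficulty of BMLR in every norm is described by two tail energies and the two matrices $\Sigma_A$ and $\Sigma_B$. The resulting rates are attained in polynomial time, almost down to the identifiability threshold.

\appendix

\section{On the Scope of the Assumptions}

\paragraph{Signal strength.} The last condition in \eqref{eq:cond} says, up to a constant, that the Frobenius errors $\sigma\sqrt{pq/\tau}/\alpha_\tau$ and $\sigma\sqrt{nm/\tau}/\beta_\tau$ are at most $\beta_\tau$ and $\alpha_\tau$. The bounds of \cite{Bet} have no such condition, and we claim no improvement when it fails.

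Under ORT nothing need be lost for $B^*$. Let $\check B$ be the estimator of \cite{Bet} and $\epsilon$ its confidence radius. Return $\hat B$ if $\|\hat B-\check B\|\le2\epsilon$, and $\check B$ otherwise. Whenever $\|\check B-B^*\|\le\epsilon$, the error is at most $3\min(\epsilon,\|\hat B-B^*\|)$.

\paragraph{Design.} The proofs use the rotation invariance of Gaussian predictors. The logarithm in \eqref{eq:cond} serves only to supply the small batches of Step 1, and we do not know whether it can be removed for arbitrary spectra.

\paragraph{Optimality.} The upper bound is non-asymptotic, whereas the lower bound lets $\sigma\to0$ at fixed $T$. The constant factor between $T/K$ and $K_1T$ matters when the singular values decay very fast. We have not tried to make the constants small.

\section{Proofs}

Throughout, $A=A^*$ and $B=B^*$. Auxiliary inequalities are collected in Appendix~\ref{app:prob}.

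\subsection{Proofs of Section~\ref{sec:pop}}

\begin{proof}[Proof of Proposition~\ref{prop:pop}]
The first assertion is Theorem~\ref{thm:up} with $\sigma=0$. If $T\rk A<q$, some $v\ne0$ satisfies $AX_tv=0$ for all $t$, and $B$ can be replaced by $B+ve_1^\top$. If $T\rk B<m-1$, some $u\ne0$ satisfies $u^\top\one=0$ and $u^\top X_tB=0$ for all $t$. Then $A$ can be replaced by $A+\epsilon e_1u^\top$ for small $\epsilon$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:sample}: Theorem~\ref{thm:up}}

\paragraph{Conventions.} The constants in $\lesssim$ and $O(\cdot)$ do not depend on $\eta$ or $K$. They are fixed first, together with $h_0$ and $C_1$. Next $\eta$ is taken small. Finally $K$ is taken so large that $\tau\le\eta^4N$ and $N\ge h_0\lceil\log_2(m+q)\rceil$.

Each batch is analysed conditionally on the earlier ones, on the event that the earlier conclusions hold. After Step 1, every probabilistic bound comes from Lemma~\ref{lem:unif} or from Markov's inequality. The number of these bounds is an absolute constant, so we can choose the hidden constants to make their total failure probability at most $0.05$. The event $\mathcal E$ is the intersection of all these events and those of Step 1.

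Transposing the model exchanges $(A,n,m,r)$ with $(B^\top,p,q,\ell)$. The constraints on $A$ are not used before Step 5, so we state intermediate results for one side only. Put
\[
a=s_r(A),\qquad b=s_\ell(B),\qquad \alpha^2=\sum_{i\ge r}s_i(A)^2,\qquad \beta^2=\sum_{j\ge\ell}s_j(B)^2 .
\]
Then $\alpha\ge\alpha_\tau>0$ and $\beta\ge\beta_\tau>0$. Hence
\begin{equation}\label{eq:basic}
\frac q{\eta^2N}\le r\le n\wedge m,\qquad \frac m{\eta^2N}\le\ell\le p\wedge q,\qquad \sigma^2(nm+pq)\le\eta^4N\alpha^2\beta^2 .
\end{equation}
In particular $q\le Nm$, $m\le Nq$, $N\ge\eta^{-2}$ and $N(r\wedge\ell)\ge\eta^{-2}(r\vee\ell)$.

\subsubsection*{Step 1}

A batch of constant size turns stable rank of order $j$ on one side into stable rank of order $2j$ on the other, whatever the condition numbers.

\begin{lemma}\label{lem:flat}
There is an absolute constant $C_0$ with the following property. Let $i\le r$ and $j\le\ell$. Let $R$ be a fixed contraction with $\|BR\|_F\ge\beta$ and $\sr(BR)\ge j/6$. Take a batch of size $h$ with $hj\ge C_0i$, and assume that $i\le\ell$ or $h=N$. With probability $1-O(1/(hj))$, the matrix $L=\cl_i([Y_tR])$ satisfies $\|LA\|_F\ge\alpha$ and $\sr(LA)\ge i/6$.
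\end{lemma}

\begin{proof}
The case $i=1$ is trivial, so let $i\ge2$. Since $\lceil x\rceil\le2x$ for $x\ge1$, the hypotheses give $i\le2q/(\eta^2N)$ and $i/h\le2m/(\eta^2N)$. Write $s_k=s_k(A)$ and
\[
\theta^2=s_i^2+\frac1i\sum_{k>i}s_k^2\ \ge\ \frac{\alpha^2}i,\qquad \Omega=AA^\top+\theta^2I,\qquad M=\Omega^{-1/2}A .
\]
Then $\|M\|_\op\le1$ and $\|M\|_F^2\le2i$. Put
\[
W=\frac{M[X_tBR]}{\sqrt h\,\|BR\|_F},\qquad W'=\frac{\Omega^{-1/2}[E_tR]}{\sqrt h\,\|BR\|_F},\qquad S=\frac{[Y_tR][Y_tR]^\top}{h\|BR\|_F^2},
\]
so that $\Omega^{-1/2}S\Omega^{-1/2}=(W+W')(W+W')^\top$.

By Lemma~\ref{lem:gram}, $f=\|WW^\top-MM^\top\|_\op$ has mean $O(C_0^{-1/2})$, which is at most $1/100$ for large $C_0$. Its gradient in the design has norm at most $2\|W\|_\op\sqrt{6/(hj)}$, and $\EE\|W\|_\op^2\le1+\EE f$. The Gaussian Poincar\'e inequality and Chebyshev's inequality give $f\le1/50$ with probability $1-O(1/(hj))$.

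Also $\|[E_t]\|_\op\le\sigma(\sqrt n+2\sqrt{hp})$ with probability at least $1-e^{-hp/2}\ge1-2/(hj)$. On that event, by \eqref{eq:basic},
\[
\|W'\|_\op^2\lesssim\frac{\sigma^2(in/h+ip)}{\alpha^2\beta^2}\lesssim\eta^2 .
\]
We conclude that
\begin{equation}\label{eq:sandwich}
0.95\,AA^\top-0.05\,\theta^2I\ \preceq\ S\ \preceq\ 1.05\,AA^\top+0.05\,\theta^2I .
\end{equation}
Therefore the $i$th eigenvalue $\lambda$ of $S$ satisfies $|\lambda-s_i^2|\le\theta^2/10$. The $i$ largest eigenvalues of $LSL$ all equal $\lambda$, so the left side of \eqref{eq:sandwich} gives $\|LA\|_\op^2\le2\theta^2$.

Since $L$ is symmetric and is the identity on a subspace of codimension $i-1$, we have $\|LA\|_F^2\ge\sum_{k\ge i}s_k^2\ge\alpha^2$. If $s_i^2\le\theta^2/2$, this sum is at least $i\theta^2/2$. Otherwise $\lambda\ge0.4\,\theta^2$, and the right side of \eqref{eq:sandwich} shows that $LAA^\top L$ has $i$ eigenvalues at least $\theta^2/3$. In both cases $\sr(LA)\ge i/6$.
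\end{proof}

Apply the lemma and its transpose along the schedule of Step 1. The previous levels are $j=1,2,4,\dots$, so the total failure probability is $O(1/h_0+1/N)\le0.05$. At the end,
\begin{equation}\label{eq:flat}
\|LA\|_F\ge\alpha,\quad \sr(LA)\ge r/6,\qquad \|BR\|_F\ge\beta,\quad \sr(BR)\ge\ell/6 .
\end{equation}

\subsubsection*{Instrumental regressions}

For $P\in\RR^{m\times m}$ put
\[
\Phi(P)=\frac1N\sum_tX_t^\top PX_t,\qquad d(P)=\sqrt{\frac qN}\,\|P\|_F+\frac qN\|P\|_\op .
\]
Lemma~\ref{lem:gram} gives $\EE\|\Phi(P)-(\Tr P)I\|_\op\lesssim d(P)$.

Let $U$ be determined by earlier batches. Call it an \emph{instrument of quality} $(\omega,\kappa)$ if $\gamma=\langle A,U\rangle$ is nonzero and, with $P=U^\top A/\gamma$,
\[
\|U\|_F+\sqrt r\|U\|_\op\lesssim|\gamma|/\omega,\qquad \|P\|_*\lesssim1,\qquad \|P\|_\op\lesssim\kappa^2\lesssim1/r .
\]
Then $\Tr P=1$, $\|P\|_F\lesssim\kappa$ and $d(P)\lesssim\kappa\sqrt{q/N}\lesssim\eta$.

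An estimate of $B$ has \emph{type} $(\xi,g)$ if it equals
\[
c\,[(I+\Xi)B+\Gamma G],\qquad c\ne0,\quad \|\Xi\|_\op\lesssim\xi,\quad \|\Gamma\|_\op\lesssim g .
\]
Here $\Xi,\Gamma$ are $q\times q$, and $G$ is independent of $\Gamma$ and of the earlier batches. We also require that, given the earlier batches, the law of $\Xi$ be invariant under orthogonal conjugation. For estimates of $A$ the form is $c\,[A(I+\Xi)+G\Gamma]$.

\begin{lemma}\label{lem:iv}
Let $U$ be an instrument of quality $(\omega,\kappa)$, and put $g=\sigma/(\sqrt N\omega)$.
\begin{enumerate}
\item[(i)] $N^{-1}\sum_tX_t^\top U^\top Y_t$ has type $(\eta,g)$, with $c=\gamma$.
\item[(ii)] Let $\hat P$ be a nonzero multiple of $P+\Delta$, determined by earlier batches, with $d(\Delta)+|\Tr\Delta|\lesssim\eta$. Then $\mathsf B(U,\hat P)$ has type $(d(\Delta)+d(P)|\Tr\Delta|,\ g)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given the design, the columns of $\sum_tX_t^\top U^\top E_t$ are independent Gaussian vectors with covariance $\sigma^2N\Phi(U^\top U)$. Hence
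\[
\frac1N\sum_tX_t^\top U^\top Y_t=\gamma\,[\Phi(P)B+\Gamma G],\qquad \Gamma=\frac{\sigma}{\sqrt N\gamma}\Phi(U^\top U)^{1/2}.
\]
By \eqref{eq:chevet}, $\EE\|\Phi(U^\top U)\|_\op\lesssim\|U\|_F^2+(q/N)\|U\|_\op^2$. This proves the bounds in (i).

For (ii), rescale so that $\hat P=(P+\Delta)/(1+\Tr\Delta)$. Then $P-\hat P$ has trace zero and $d(P-\hat P)\lesssim d(\Delta)+d(P)|\Tr\Delta|$. In particular $\|\Phi(\hat P)-I\|_\op\lesssim\eta$. Multiply the last display by $\Phi(\hat P)^{-1}$ and take $\Xi=\Phi(\hat P)^{-1}\Phi(P-\hat P)$.

In both parts, replacing each $X_t$ by $X_tO$ with $O$ orthogonal conjugates $\Xi$ by $O$, which gives the invariance.
\end{proof}

\subsubsection*{Step 2}

The matrix of $Z$ is $N^{-1}\sum_t(LY_tR)\otimes X_t$. Its mean is the rank-one form $\langle LA,U\rangle\langle BR,V\rangle$, of norm $\lambda=\|LA\|_F\|BR\|_F\ge\alpha\beta$. By Lemma~\ref{lem:kron}(ii), the noise part has expected norm $O(\sigma\sqrt{(nm+pq)/N})=O(\eta^2\lambda)$.

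For the signal part put $M_t=LAX_tBR$. In suitable fixed orthonormal bases, these matrices have at most $m$ nonzero rows and $q$ nonzero columns. By \eqref{eq:chevet} and \eqref{eq:flat},
\[
\EE\Big\|\sum_tM_tM_t^\top\Big\|_\op\lesssim\lambda^2\Big(\frac Nr+\frac1\ell\Big)\lesssim\frac{\lambda^2N}r,\qquad
\EE\Big\|\sum_tM_t^\top M_t\Big\|_\op\lesssim\frac{\lambda^2N}\ell .
\]
Decoupling \eqref{eq:dec} and Lemma~\ref{lem:kron}(i) bound the expected deviation of the signal part by a constant times $\lambda\sqrt{q/(Nr)+m/(N\ell)}\lesssim\eta\lambda$.

Thus $\|Z-\EE Z\|_\op\lesssim\eta\lambda$. By the inequalities of Weyl and Wedin, $\hat\lambda=(1+O(\eta))\lambda$. Moreover, up to a common sign, $\hat U$ and $\hat V$ are within $O(\eta)$ of $LA/\|LA\|_F$ and $BR/\|BR\|_F$ in Frobenius norm. The truncations are Euclidean projections on convex sets that contain these targets, so they preserve this property. Consequently $U_1$ is an instrument of quality $(\alpha,r^{-1/2})$, symmetrically for $V_1$, and $\langle A,U_1\rangle\langle B,V_1\rangle=(1+O(\eta))\hat\lambda$.

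The final estimators do not change if $(\tilde A,\tilde B)$ is replaced by $(\tilde A/c,c\tilde B)$ with $c\ne0$. For the analysis we do this with $c=\langle B,V_1\rangle$. Lemma~\ref{lem:iv}(i) then gives
\begin{equation}\label{eq:first}
\tilde A=A(I+\Xi)+W,\qquad \|\Xi\|_\op\lesssim\eta,\qquad \|W\|_\op\lesssim\frac{\sigma\sqrt{n\vee m}}{\sqrt N\beta}\le\frac{\eta^2\alpha}{\sqrt{n\wedge m}},
\end{equation}
and the transposed statement for $\tilde B$. Since $\alpha^2\le(n\wedge m)a^2$, we have $\|W\|_\op\lesssim\eta^2a$ and $\|W\|_F\lesssim\eta^2\alpha$. It follows that
\[
s_r(\tilde A)=(1+O(\eta))a,\qquad \bar\alpha\gtrsim\alpha+\sqrt r\,a .
\]
From $\tilde LA=(\tilde L\tilde A-\tilde LW)(I+\Xi)^{-1}$ we get $\|\tilde LA-\tilde L\tilde A\|_\op\lesssim\eta a$ and $\|\tilde LA-\tilde L\tilde A\|_F\lesssim\eta\bar\alpha$. Now $U_2^\top A=(\tilde L\tilde A)^\top\tilde LA$ has trace $(1+O(\eta))\bar\alpha^2$, nuclear norm $O(\bar\alpha^2)$ and operator norm $O(a^2)$. Also $\|U_2\|_F+\sqrt r\|U_2\|_\op\le2\bar\alpha$. Hence
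\begin{equation}\label{eq:U2}
U_2\text{ is an instrument of quality }(\bar\alpha,\ a/\bar\alpha).
\end{equation}
For later use put
\[
g_A=\frac\sigma{\sqrt N\bar\beta},\qquad g_B=\frac\sigma{\sqrt N\bar\alpha},\qquad \varepsilon=\frac\sigma{\sqrt N\bar\alpha\bar\beta},\qquad \xi_*=\varepsilon\sqrt{\frac{mq}N}.
\]
By \eqref{eq:basic} and $q/N\le n$, both $\varepsilon$ and $\xi_*$ are $O(\eta^2)$. Note also that $\zeta\asymp\sigma/(ab)$.

\subsubsection*{Step 3}

We show that
\begin{equation}\label{eq:B1}
B^{(1)}\text{ has type }(\eta,g_B)\text{ if }\zeta>\eta,\qquad\text{and type }\Big(\zeta,\frac\sigma{\sqrt{Nr}\,a}\Big)\text{ if }\zeta\le\eta .
\end{equation}
The first case is Lemma~\ref{lem:iv}(i). Assume from now on that $\zeta\le\eta$.

By \eqref{eq:first}, $\|L_0A-A_0\|_\op\lesssim\eta$ and $\|BR_0-B_0\|_\op\lesssim\eta$. Put $c_0=r/\langle L_0A,A_0\rangle=1+O(\eta)$, $A_\circ=c_0L_0A$ and $B_\circ=BR_0/c_0$. For a suitable $C_1$ we have $(A_\circ,B_\circ)\in\mathcal K$, and
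\[
L_0Y_tR_0=A_\circ X_tB_\circ+E_t^\circ,\qquad E_t^\circ=L_0E_tR_0,\qquad \sigma\|L_0\|_\op\|R_0\|_\op=\zeta .
\]
For $z=(\Delta,H)\in\RR^{r\times m}\times\RR^{q\times\ell}$ let $|z|^2=\|\Delta\|_F^2/r+\|H\|_F^2/\ell$. For sequences of $r\times\ell$ matrices use the inner product $\langle M,M'\rangle_N=(Nr\ell)^{-1}\sum_t\langle M_t,M_t'\rangle$, and write $\Delta XH$ for the sequence $(\Delta X_tH)_t$.

\paragraph{Three uniform bounds.} Simultaneously for all $\Delta,H$ with $\langle\Delta,A_0\rangle=0$ and $\|\Delta\|_\op,\|H\|_\op\le2C_1\eta$, and all $(A',B')\in\mathcal K$, we have
\begin{align}
\|\Delta XB_\circ+A_\circ XH\|_N&\ge|z|/2,\label{eq:a}\\
\|\Delta XH\|_N&\lesssim\eta|z|,\label{eq:b}\\
\langle E^\circ,\Delta XB'+A'XH\rangle_N&\lesssim\zeta|z|.\label{eq:c}
\end{align}
For \eqref{eq:a}, Lemma~\ref{lem:gram} gives $\|\Phi(A_\circ^\top A_\circ)-rI\|_\op\lesssim\eta r$, and its transpose applies to $B_\circ$. So $\|\Delta XB_\circ\|_N^2+\|A_\circ XH\|_N^2=(1+O(\eta))|z|^2$.

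The cross term is the bilinear form in $(\Delta,H)$ with matrix $(Nr\ell)^{-1}\sum_t(A_\circ X_t)\otimes(X_tB_\circ)$. Its mean is $\langle\Delta,A_\circ-A_0\rangle\langle B_\circ,H\rangle/(r\ell)=O(\eta|z|^2)$. After decoupling, $A_\circ X_t$ and $X_t'B_\circ$ are independent standard Gaussian matrices of sizes $r\times q$ and $m\times\ell$, multiplied by fixed matrices of norm at most $2$. By Lemma~\ref{lem:kron}(ii), the deviation of the cross term is at most a constant times
\[
\frac{\sqrt{N(rm+q\ell)}}{Nr\ell}\,\|\Delta\|_F\|H\|_F\ \lesssim\ \eta|z|^2 .
\]
This proves \eqref{eq:a}.

Inequality \eqref{eq:b} follows from Lemma~\ref{lem:unif}, since $\|H\|_F^2\lesssim\eta^2\ell$, $m/N\le\ell$ and $q/N\le r$. Finally, Lemma~\ref{lem:kron}(ii) gives $\|\sum_tE^\circ_t\otimes X_t\|_\op\lesssim\zeta\sqrt{N(rm+q\ell)}$. Together with $\|\Delta\|_F\|B'\|_F+\|A'\|_F\|H\|_F\lesssim\sqrt{r\ell}\,|z|$, this gives \eqref{eq:c}.

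\paragraph{Convergence.} Let $z=(\Delta,H)=(A'-A_\circ,B'-B_\circ)$ be the current error and $z^+=(\Delta^+,H^+)$ the next one. Put $v=\Delta^+XB'+A'XH^+$. The residual of the least squares problem at its solution is $E^\circ+\Delta XH-v$. The set $\mathcal K$ is convex and contains $(A_\circ,B_\circ)$, so optimality gives
\[
\|v\|_N^2\le\langle E^\circ+\Delta XH,v\rangle_N\lesssim\zeta|z^+|+\eta|z|\,\|v\|_N .
\]
On the other hand, $v=\Delta^+XB_\circ+A_\circ XH^++\Delta^+XH+\Delta XH^+$. By \eqref{eq:a} and \eqref{eq:b},
\[
\|v\|_N\ge|z^+|/2-O(\eta)(|z|+|z^+|).
\]
Hence $|z^+|\lesssim\eta|z|+\zeta$, and so $|z^+|\le|z|/2+O(\zeta)$. The final iterate satisfies $\|\Delta\|_F\lesssim\zeta\sqrt r$ and $\|H\|_F\lesssim\zeta\sqrt\ell$.

\paragraph{From Frobenius norm to operator norm.} The error $\Delta$ may still have a few large singular values. We show that $\Pi$ removes them. On the second batch,
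\[
F_t=\Delta X_tB'+A_\circ X_tH-E_t^\circ,\qquad \EE\sum_t\|F_t\|_F^2\lesssim Nr\ell\zeta^2 .
\]
Each retained eigenvalue of $\sum_tF_tF_t^\top$ is at most $2/r$ times the trace. Thus $\|\Pi[F_t]\|_\op\lesssim\zeta\sqrt{N\ell}$.

For the analysis, let $\Pi'$ project on the right singular vectors of $H$ for its $\lceil\ell/2\rceil$ smallest singular values. It does not depend on the current batch, and $\|H\Pi'\|_\op\lesssim\zeta$. By \eqref{eq:chevet} and $r\le N\ell$,
\[
\|[A_\circ X_tH\Pi']\|_\op+\|[E^\circ_t\Pi']\|_\op\lesssim\zeta\sqrt{N\ell}.
\]
Therefore $\|\Pi\Delta[X_tB'\Pi']\|_\op\lesssim\zeta\sqrt{N\ell}$.

The matrix $B'\Pi'B'^\top$ has trace at least $\ell/4$, rank at most $\ell$ and norm at most $2$. Lemma~\ref{lem:gram} gives $\sum_tX_tB'\Pi'B'^\top X_t^\top\succeq(N\ell/8)I_m$. We conclude that
\[
\|\Pi\Delta\|_\op\lesssim\zeta .
\]
Now take $U=L_0^\top\Pi A_0$. Then $U^\top A=A_0^\top\Pi A_\circ/c_0$ has trace $\gamma=(1+O(\eta))\lceil r/2\rceil$, rank at most $r$ and norm $O(1)$, while $\|U\|_\op\lesssim1/a$. So $U$ is an instrument of quality $(\sqrt r\,a,r^{-1/2})$. The matrix $A_0^\top\Pi A'$ is a multiple of $P+A_0^\top\Pi\Delta/(c_0\gamma)$. The perturbation has rank at most $r$ and norm $O(\zeta/r)$, so its trace and its value under $d$ are $O(\zeta)$. Lemma~\ref{lem:iv}(ii) proves \eqref{eq:B1}.

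\subsubsection*{Step 4}

Let $\check A$ have type $(\xi,g)$ and come from a batch later than Step 2. With $\gamma$ and $P$ attached to $U_2$, the matrix $U_2^\top\check A$ is a multiple of $P+\Delta$, where
\[
\Delta=P\Xi+U_2^\top G\Gamma/\gamma .
\]
We have $d(P\Xi)\lesssim d(P)\xi$ and $|\Tr(P\Xi)|\lesssim\xi$. Second moments, \eqref{eq:chevet} and $\|U_2\|_F\le\sqrt m\|U_2\|_\op$ give
\[
\|U_2^\top G\Gamma\|_F\lesssim g\sqrt m\|U_2\|_F,\quad \|U_2^\top G\Gamma\|_\op\lesssim g\sqrt m\|U_2\|_\op,\quad |\Tr(U_2^\top G\Gamma)|\lesssim g\|U_2\|_F .
\]
By \eqref{eq:U2} and Lemma~\ref{lem:iv}(ii), a regression therefore transforms types as follows:
\begin{align*}
\text{from $A$ to $B$:}\quad&(\xi,g)\mapsto(\xi',g_B),&\xi'&=\frac{\sqrt q}{\sqrt N\bar\alpha}\,(a\xi+\sqrt m\,g),\\
\text{from $B$ to $A$:}\quad&(\xi,g)\mapsto(\xi',g_A),&\xi'&=\frac{\sqrt m}{\sqrt N\bar\beta}\,(b\xi+\sqrt q\,g).
\end{align*}
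The first rule requires $\xi+\xi'+g/\bar\alpha\lesssim\eta$, and the second requires $\xi+\xi'+g/\bar\beta\lesssim\eta$.

Recall that $\bar\alpha\gtrsim\sqrt r\,a$, $\bar\beta\gtrsim\sqrt\ell\,b$ and $\zeta\asymp\sigma/(ab)$. In both cases of \eqref{eq:B1} we have $b\xi+\sqrt q\,g\lesssim\sigma/a$. The requirement holds too: in the first case $\xi'\lesssim\eta^2+\xi_*$ and $g/\bar\beta=\varepsilon$, and in the second both are $O(\zeta)$.

Hence $A^{(2)}$ has type $(\xi,g_A)$ with $\xi\lesssim\eta$ and $a\xi\lesssim\sqrt m\,g_A$. The first rule shows that $B^{(3)}$ has type $(\xi_*,g_B)$. The second then shows that $A^{(4)}$ has type $(\xi_*,g_A)$.

In the representation of $B^{(3)}$, write $\Xi=xI+\Xi_0$ with $\Tr\Xi_0=0$. Then $|x|+\|\Xi_0\|_\op\lesssim\xi_*$, and $B^{(3)}$ is a nonzero multiple of $B+D_B$, where
\[
D_B=(\Xi_0B+\Gamma G)/(1+x).
\]
Define $D_A$ in the same way from $A^{(4)}$, and put
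\[
\Sigma_A'=I+\frac q{N\bar\alpha^2}AA^\top,\qquad \Sigma_B'=I+\frac m{N\bar\beta^2}B^\top B .
\]
Fix a seminorm, possibly depending on Steps 1 and 2. The event that bounds $\|\Xi\|_\op$ is invariant under conjugation. So Lemma~\ref{lem:conj} bounds the expectation of $\|\Xi_0B\|$ on that event by a constant times $\xi_*q^{-1/2}\EE\|GB\|$. By \eqref{eq:anderson}, the expectation of $\|\Gamma G\|$ on the event that bounds $\|\Gamma\|_\op$ is $O(g_B\EE\|G\|)$. The Gaussian matrices $\xi_*q^{-1/2}GB$ and $g_BG$ both have covariance at most that of $g_BG\Sigma_B'^{1/2}$. Thus, conditionally on earlier batches and with the left-hand expectations restricted to these events,
\begin{equation}\label{eq:D}
\EE\|D_B\|\lesssim g_B\,\EE\|G\Sigma_B'^{1/2}\|,\qquad \EE\|D_A\|\lesssim g_A\,\EE\|\Sigma_A'^{1/2}G\| .
\end{equation}

\subsubsection*{Step 5}

Put $\nu'=\one^\top\Sigma_A'^{-1}\one$ and $\rho=g_A\sqrt{m/\nu'}$. We first check that
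\begin{equation}\label{eq:rho}
\eta\varepsilon\lesssim\rho\lesssim\eta^2 .
\end{equation}
Since $\|A\|_F^2\le n$, we have $1/\nu'\le\|\Sigma_A'\|_\op/n\le1/n+q/(N\bar\alpha^2)$. So $\rho^2\le g_A^2m/n+\xi_*^2\lesssim\eta^4$ by \eqref{eq:basic}. Since $\one=A\one$, we also have $\nu'\le m\min(\|A\|_\op^2,N\bar\alpha^2/q)$. If $r=1$, then $\|A\|_\op\lesssim\bar\alpha$. If $r\ge2$, then $N/q\le\eta^{-2}$. In both cases $\nu'\lesssim m\bar\alpha^2/\eta^2$, which completes the proof of \eqref{eq:rho}.

By \eqref{eq:first} and $qa^2\lesssim N\bar\alpha^2$, the quadratic forms $\tilde\Sigma$ and $\Sigma_A'$ are within constant factors of each other. Hence $w^\top\Sigma_A'w\lesssim1/\nu'$. As $w^\top A\one=1$, \eqref{eq:D} gives
\begin{equation}\label{eq:Abar}
\bar A=\frac{A+D_A}{1+\delta},\qquad |\delta|=|w^\top D_A\one|\lesssim\rho .
\end{equation}

It remains to treat the scale of $\hat B$. Put $\gamma=\langle A,U_2\rangle$, $\gamma'=\langle B,V_2\rangle$ and
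\[
P=\frac{U_2^\top A}\gamma,\qquad P'=\frac{U_2^\top D_A}\gamma,\qquad Q=\frac{BV_2^\top}{\gamma'},\qquad Q'=\frac{D_BV_2^\top}{\gamma'} .
\]
By \eqref{eq:U2}, $\|\Sigma_A'^{1/2}U_2\|_F^2\lesssim\bar\alpha^2+qa^2/N\lesssim\bar\alpha^2$. So \eqref{eq:D} gives
\[
|\Tr P'|+|\Tr Q'|\lesssim\varepsilon,\qquad \|P'\|_F\lesssim\sqrt m\,\varepsilon,\qquad \|Q'\|_F\lesssim\sqrt q\,\varepsilon .
\]
We also have $\|P\|_F\lesssim r^{-1/2}$ and $\|Q\|_F\lesssim\ell^{-1/2}$.

On the last batch define the bilinear form $\phi(M,M')=N^{-1}\sum_t\Tr(MX_tM'X_t^\top)$. It has mean $\Tr M\Tr M'$ and variance at most $2\|M\|_F^2\|M'\|_F^2/N$. Consequently $\phi(P,Q)=1+O(\eta)$, and each of $\phi(P',Q)$, $\phi(P,Q')$ and $\phi(P',Q')$ is $O(\varepsilon)$. The variable $e=(N\gamma\gamma')^{-1}\sum_t\langle E_t,U_2X_tV_2\rangle$ has second moment $O(\varepsilon^2)$. Therefore
\begin{equation}\label{eq:Bhat}
\hat B=\frac{(1+\delta)(\phi(P,Q)+e)}{\phi(P+P',Q+Q')}\,(B+D_B)=\big(1+O(\rho/\eta)\big)(B+D_B).
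\end{equation}

Since $\hat A-A=(\bar A-A)\Pi_0$, equations \eqref{eq:Abar} and \eqref{eq:Bhat} show that, on $\mathcal E$,
\[
\|\hat A-A\|\lesssim\|D_A\Pi_0\|+\rho\|A\Pi_0\|,\qquad \|\hat B-B\|\lesssim\|D_B\|+\rho\|B\|/\eta .
\]
The event $\mathcal E$ does not depend on the norms. Finally, $N\bar\alpha^2\gtrsim\tau\alpha_\tau^2$ and $N\bar\beta^2\gtrsim\tau\beta_\tau^2$. So, up to constants, $\Sigma_A'\preceq\Sigma_A$, $\Sigma_B'\preceq\Sigma_B$ and $\nu'\ge\nu$. Taking expectations with \eqref{eq:D} and \eqref{eq:anderson} proves Theorem~\ref{thm:up}. \qed

\subsection{Proofs of Section~\ref{sec:sample}: Theorem~\ref{thm:low}}

We follow the classical local Bayes argument, and then construct the perturbations that are hard to detect.

\paragraph{Reduction to a linear model.} Let $\mathcal T=\{(\Delta,H):\Delta\one=0\}$, and let $J(\Delta,H)=(\Delta X_tB+AX_tH)_{t\le T}$. Draw $(\Delta,H)$ from $\mathcal N(0,\Lambda^2I)$ on $\mathcal T$, and take the parameter $(A+\sigma\Delta,B+\sigma H)$. Since $A$ has positive entries, this parameter lies in $\mathcal V$ with probability tending to one as $\sigma\to0$. Moreover
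\[
(Y_t-AX_tB)/\sigma=J(\Delta,H)_t+\sigma\Delta X_tH+E_t/\sigma .
\]
The joint law of $(\Delta,H)$, the design and these rescaled responses converges in total variation to the law without the middle term. In the limit, the posterior is Gaussian with covariance $(J^\top J+\Lambda^{-2}I)^{-1}$ on $\mathcal T$.

Call a design-dependent linear map $\Psi$ from a Euclidean space into $\mathcal T$ \emph{admissible} if $\|J\Psi\|_\op\le1$. When $\|\Psi\|_\op\le\Lambda$, the posterior covariance is then at least $\Psi\Psi^\top/2$. Let $z$ be standard Gaussian. By \eqref{eq:anderson} and \eqref{eq:median}, any estimator of $H$ has error at least $c\,\EE_z\|(\Psi z)_H\|$ with posterior probability at least $1/2$. The same holds for $\Delta$.

Since $\Lambda$ is arbitrary, it suffices to find, with probability at least $0.9$ over the design, an admissible map with $\EE_z\|(\Psi z)_H\|\gtrsim\cR_B(\tau)/\sigma$, and one with $\EE_z\|(\Psi z)_\Delta\|\gtrsim\cR_A(\tau)/\sigma$.

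\paragraph{A good event.} Put $\theta_A^2=\tau\alpha_\tau^2/q$ and $\theta_B^2=\tau\beta_\tau^2/m$. Split the singular value decompositions as
\[
A=U_AS_AV_A^\top+A_1,\qquad B=U_BS_BV_B^\top+B_1,
\]
where $S_A$ and $S_B$ contain the singular values larger than $\theta_A$ and $\theta_B$. Their numbers satisfy $k_A\le2q/\tau$ and $k_B\le2m/\tau$. Also $\|A_1\|_F^2\le2\alpha_\tau^2$ and $\|B_1\|_F^2\le2\beta_\tau^2$.

Let $\mathbf X_A\in\RR^{Tk_A\times q}$ stack the matrices $V_A^\top X_t$, and let $\mathbf X_B=[X_tU_B]\in\RR^{m\times Tk_B}$. Both are standard Gaussian, with $Tk_A\le2q/K_1$ and $Tk_B\le2m/K_1$. Let $\Pi_A$, $\Pi_B$ and $\Pi_B'$ project on $\ker\mathbf X_A$, $\ker\mathbf X_B^\top$ and $\ker\mathbf X_B^\top\cap\one^\perp$. For large $K_1$, the following hold together with probability at least $0.9$.
\begin{enumerate}
\item $\|\sum_tX_t^\top A_1^\top A_1X_t\|_\op\lesssim\tau\alpha_\tau^2$ and $\|\sum_tX_tB_1B_1^\top X_t^\top\|_\op\lesssim\tau\beta_\tau^2$.
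\item $\mathbf X_A\mathbf X_A^\top\succeq(q/4)I$ and $\mathbf X_B^\top\Pi_0\mathbf X_B\succeq(m/4)I$.
\item $\|\Pi_B\one\|_2^2\ge m/2$.
\item $\EE_G\|\Pi_AG\Sigma_B^{1/2}\|\ge\frac12\EE\|G\Sigma_B^{1/2}\|$ and $\EE_G\|\Sigma_A^{1/2}G\Pi_B'\|\ge\frac12\EE\|\Sigma_A^{1/2}G\Pi_0\|$.
\end{enumerate}
Item 1 follows from \eqref{eq:chevet}. Item 2 is the usual bound on the smallest singular value. Its two claims are empty unless $q\ge K_1/2$ and $m\ge K_1/2$, respectively.

By rotation invariance, $\EE\Pi_A$, $\EE\Pi_B$ and $\EE\Pi_B'$ are multiples of $I$, $I$ and $\Pi_0$, with factors at least $1-4/K_1$. Item 3 follows by Markov's inequality. In item 4, the ratio of the two Gaussian expectations is at most $1$ by \eqref{eq:anderson}, and has mean at least $1-4/K_1$ by Jensen's inequality. Markov's inequality applies again.

\paragraph{Compensating one factor by the other.} Let $H=\Pi_AH$. Then $AX_tH=A_1X_tH$. By items 1 and 2, there is a matrix $\Delta(H)$, linear in $H$, with
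\[
\Delta(H)\one=0,\quad \Delta(H)X_tU_B=-AX_tHV_BS_B^{-1}\ \ \forall t,\quad \|\Delta(H)\|_F^2\lesssim\frac{\tau\alpha_\tau^2}m\|HV_BS_B^{-1}\|_F^2 .
\]
This choice cancels the part of $AX_tH$ along $V_B$:
\[
J(\Delta(H),H)_t=\Delta(H)X_tB_1+AX_tH(I-V_BV_B^\top).
\]
Using item 1 and $\Sigma_B=I+B^\top B/\theta_B^2$, we obtain
\begin{equation}\label{eq:JH}
\|J(\Delta(H),H)\|_2^2\lesssim\tau\alpha_\tau^2\big(\theta_B^2\|HV_BS_B^{-1}\|_F^2+\|H(I-V_BV_B^\top)\|_F^2\big)\le2\tau\alpha_\tau^2\|H\Sigma_B^{-1/2}\|_F^2 .
\end{equation}
Symmetrically, for any $\Delta=\Delta\Pi_B$, let $H(\Delta)$ be the least-norm solution of the equations $V_A^\top X_tH=-S_A^{-1}U_A^\top\Delta X_tB$. Then
\begin{equation}\label{eq:JD}
\|J(\Delta,H(\Delta))\|_2^2+\tau\alpha_\tau^2\|H(\Delta)\|_F^2\lesssim\tau\beta_\tau^2\|\Sigma_A^{-1/2}\Delta\|_F^2 .
\end{equation}
By \eqref{eq:JH} and \eqref{eq:JD}, for a small constant $c$ the choices
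\[
H=\frac{c\,\Pi_Az\,\Sigma_B^{1/2}}{\sqrt\tau\,\alpha_\tau}\qquad\text{and}\qquad \Delta=\frac{c\,\Sigma_A^{1/2}z\,\Pi_B'}{\sqrt\tau\,\beta_\tau},
\]
each completed by its compensation, define admissible maps. By item 4, they give the first terms of $\cR_B$ and $\cR_A$.

\paragraph{The scale.} Put $\Delta_0=\one(\Pi_B\one)^\top/\|\Pi_B\one\|_2^2$ and $H_0=H(\Delta_0)$. Then $\Delta_0\one=\one$ and $\|\Sigma_A^{-1/2}\Delta_0\|_F^2\le2\nu/m$. The pair $(\Delta_0-A,\ H_0+B)$ lies in $\mathcal T$, and $J(-A,B)=0$. With $\rho=\sqrt{m/\nu}/(\sqrt\tau\beta_\tau)$, inequality \eqref{eq:JD} shows that
\[
\RR\ni z\mapsto c\rho z\,(\Delta_0-A,\ H_0+B)
\]
is admissible. By \eqref{eq:JD}, \eqref{eq:median} and $\Delta_0-A=(\Delta_0-A)\Pi_0$,
\[
\rho\|H_0+B\|\ge\rho\|B\|-\frac{C\,\EE\|G\|}{\sqrt\tau\alpha_\tau},\qquad
\rho\|\Delta_0-A\|\ge\rho\|A\Pi_0\|-\frac{C\,\EE\|\Sigma_A^{1/2}G\Pi_0\|}{\sqrt\tau\beta_\tau}.
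\]
The subtracted quantities are at most constant multiples of the first terms. For each factor, the better of the two admissible maps therefore gives the full rate. \qed

\subsection{Proofs of Section~\ref{sec:sample}: the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:large}]
In the Gaussian case $\tau\ge m+q$. So $\alpha_\tau=\|A\|_F$, $\beta_\tau=\|B\|_F$, $\Sigma_A\preceq2I$, $\Sigma_B\preceq2I$ and $\nu\ge n/2$. Apply Theorem~\ref{thm:up}, using $\|M\Pi_0\|_+\le2\|M\|_+$.

Under ORT the argument is routine. The form $T^{-1}\sum_t\langle Y_t,UX_tV\rangle$ equals $\langle A,U\rangle\langle B,V\rangle$ plus a form with independent $\mathcal N(0,\sigma^2/T)$ coefficients. By adding auxiliary Gaussian noise, create three independent copies $Z_1,Z_2,Z_3$ with variance $3\sigma^2/T$. By Wedin's inequality, the leading singular vectors $U,V$ of $Z_1$ satisfy $|\langle A,U\rangle|\ge\|A\|_F/2$ and $|\langle B,V\rangle|\ge\|B\|_F/2$.

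The matrices $A'=Z_2(\cdot,V)$ and $B'=Z_2(U,\cdot)$ are multiples of $A+D_A$ and $B+D_B$. Each of $D_A$ and $D_B$ has independent centred Gaussian entries, with standard deviations $O(\sigma/(\sqrt T\|B\|_F))$ and $O(\sigma/(\sqrt T\|A\|_F))$. Set
\[
\hat A=\frac{nA'}{\one^\top A'\one},\qquad \hat B=\frac{Z_3(U,V)}{\langle\hat A,U\rangle\langle B',V\rangle}\,B' .
\]
Let $\rho=\sigma\sqrt{m/n}/(\sqrt T\|B\|_F)$. Then $\sigma/(\sqrt T\|A\|_F\|B\|_F)\le\rho\le K^{-1/2}$. Hence $\hat A=(1+O(\rho))(A+D_A)$ and $\hat B=(1+O(\rho))(B+D_B)$ with probability at least $0.9$. Markov's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
Let $\|M\|$ be the Euclidean norm of the $k$ largest absolute entries of $M$. Then $\EE\|G\|\lesssim\sqrt{k\log(epq/k)}$. Put $D=\hat B-B$. Let $S$ be a set of $k$ positions containing the support of $B$, and let $\hat S$ be the selected set. We have $\|\hat B_{S\setminus\hat S}\|_F\le\|\hat B_{\hat S\setminus S}\|_F=\|D_{\hat S\setminus S}\|_F$. Therefore
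\[
\|\hat B^S-B\|_F\le\|D_{\hat S}\|_F+\|D_{S\setminus\hat S}\|_F+\|\hat B_{S\setminus\hat S}\|_F\le3\|D\| .
\]
Apply Corollary~\ref{cor:large}.
\end{proof}

\section{Probability bounds and inequalities}\label{app:prob}

\subsection{Classical facts}

We refer to \cite{LT,Ver} for background. The extreme singular values of a standard Gaussian $k\times k'$ matrix, $k\ge k'$, lie within $\sqrt{k'}+x$ of $\sqrt k$, each one-sided bound failing with probability at most $e^{-x^2/2}$. Chevet's inequality, combined with Gaussian concentration, gives
\begin{equation}\label{eq:chevet}
\EE\|MGM'\|_\op^2\lesssim\|M\|_F^2\|M'\|_\op^2+\|M\|_\op^2\|M'\|_F^2 .
\end{equation}
If $\mathcal B$ is a bilinear map into a normed space and $G'$ is an independent copy of $G$, then
\begin{equation}\label{eq:dec}
\EE\|\mathcal B(G,G)-\EE\mathcal B(G,G)\|\le2\,\EE\|\mathcal B(G,G')\| .
\end{equation}
This follows from Jensen's inequality and the rotation $(G\pm G')/\sqrt2$.

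For centred Gaussian vectors with $\mathrm{Cov}(z)\preceq\mathrm{Cov}(z')$, any seminorm and any fixed $y$, Anderson's inequality gives
\begin{equation}\label{eq:anderson}
\PP[\|z\|\ge x]\le\PP[\|z'+y\|\ge x]\qquad\text{for all }x .
\end{equation}
Finally, for any seminorm,
\begin{equation}\label{eq:median}
\PP\big[\|z\|\ge c\,\EE\|z\|\big]\ge1/2,\qquad \|M\|\le\sqrt{\pi/2}\,\|M\|_F\,\EE\|G\| .
\end{equation}

\subsection{Gaussian design inequalities}

In this subsection $N\ge1$ is arbitrary, and $X_1,\dots,X_N$ are independent standard Gaussian $m\times q$ matrices.

\begin{lemma}\label{lem:gram}
For $P\in\RR^{m\times m}$ and any matrix $M$ with $q$ rows,
\[
\EE\big\|M^\top(\Phi(P)-(\Tr P)I)M\big\|_\op\lesssim\frac{\|M\|_F\|M\|_\op\|P\|_F}{\sqrt N}+\frac{\|M\|_F^2\|P\|_\op}N .
\]
\end{lemma}

\begin{proof}
Stack the $X_t$ into $\mathbf X$, and put $W=M^\top\mathbf X^\top(I_N\otimes P)$. By \eqref{eq:dec} and \eqref{eq:chevet}, the left side is at most a constant times $N^{-1}\EE(\|W\|_F\|M\|_\op+\|W\|_\op\|M\|_F)$. We have $\EE\|W\|_F^2=N\|M\|_F^2\|P\|_F^2$. A second use of \eqref{eq:chevet} bounds $\EE\|W\|_\op$.
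\end{proof}

\begin{lemma}\label{lem:unif}
For each $\delta>0$ there is $C_\delta$ such that, with probability at least $1-\delta$, all matrices $\Delta$ with $m$ columns and $H$ with $q$ rows satisfy
\[
\sum_t\|\Delta X_tH\|_F^2\le C_\delta\big(N\|\Delta\|_F^2\|H\|_F^2+m\|\Delta\|_F^2\|H\|_\op^2+q\|\Delta\|_\op^2\|H\|_F^2\big).
\]
\end{lemma}

\begin{proof}
First take contractions $\Delta\in\RR^{i\times m}$ and $H\in\RR^{q\times j}$. The square root of the left side is $1$-Lipschitz in the design and has mean at most $\sqrt{Nij}$. It is a seminorm in each of $\Delta$ and $H$. Its supremum is therefore at most twice its maximum over $1/4$-nets in operator norm, which contain at most $9^{im+jq}$ pairs. Gaussian concentration and a union bound give the estimate $C_\delta(Nij+im+jq)$ for all $i,j\ge1$ at once. In particular it holds for all orthogonal projectors of ranks $i$ and $j$.

The left side is bilinear in $(\Delta^\top\Delta,HH^\top)$. Write $\Delta^\top\Delta=\int_0^{\|\Delta\|_\op^2}\Pi_x\,dx$, where $\Pi_x$ is the spectral projector above level $x$, so that $\int\rk\Pi_x\,dx=\|\Delta\|_F^2$. Do the same for $HH^\top$ and integrate.
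\end{proof}

\subsection{Kronecker sums}

We use two published results. The first is due to Haagerup and Thorbj{\o}rnsen \cite[Theorem 3.3]{HT}, taken with $c=1$ and $t=k/2$. Let $Z_t$ be independent $k\times k$ matrices of independent standard complex Gaussian entries. Let $a_t$ be rectangular matrices with $\|\sum a_t^*a_t\|_\op\le1$ and $\|\sum a_ta_t^*\|_\op\le1$. Then $S=\sum a_t\otimes Z_t$ satisfies
\begin{equation}\label{eq:HT}
\EE\exp(S^*S/2)\preceq e^{3k}I .
\end{equation}
The second is due to Bandeira, Boedihardjo and van Handel \cite{BBH}. If $S$ has centred jointly Gaussian entries and both its dimensions are at most $D\ge2$, then
\begin{equation}\label{eq:BBH}
\EE\|S\|_\op\lesssim\|\EE SS^\top\|_\op^{1/2}+\|\EE S^\top S\|_\op^{1/2}+\|\mathrm{Cov}(\mathrm{vec}\,S)\|_\op^{1/2}(\log D)^{3/2}.
\end{equation}

\begin{lemma}\label{lem:kron}
Let $G_1,\dots,G_N$ be independent standard Gaussian $n_2\times p_2$ matrices, let $M_t\in\RR^{n_1\times p_1}$, and put $S=\sum_tM_t\otimes G_t$.
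\begin{enumerate}
\item[(i)] If the $M_t$ are fixed, then
\[
\EE\|S\|_\op^2\lesssim(p_2+\log p_1)\Big\|\sum_tM_tM_t^\top\Big\|_\op+(n_2+\log n_1)\Big\|\sum_tM_t^\top M_t\Big\|_\op .
\]
\item[(ii)] If the $M_t$ are standard Gaussian, all the matrices are independent, and $1/N\le n_2/p_2\le N$, then $\EE\|S\|_\op\lesssim\sqrt{N(n_1n_2+p_1p_2)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Adding rows or columns to the factors can only increase $\|S\|_\op$.

(i) Enlarge $G_t$ to size $k'\times k$, where $k'=n_2+\lceil\log n_1\rceil$ and $k=p_2+\lceil\log p_1\rceil$. After transposing if necessary, $k\le k'$. At the cost of doubling $k'$, assume that $k$ divides it. Cut $G_t=\sum_je_j\otimes G_{tj}$ into square blocks. The coefficients $a_{tj}=M_t\otimes e_j$ have $p_1$ columns and satisfy
\[
\Big\|\sum a_{tj}a_{tj}^\top\Big\|_\op=\Big\|\sum M_tM_t^\top\Big\|_\op,\qquad
\Big\|\sum a_{tj}^\top a_{tj}\Big\|_\op=\frac{k'}k\Big\|\sum M_t^\top M_t\Big\|_\op .
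\]
Normalize the larger of these to one. By Jensen's inequality, passing to complex blocks costs at most a factor $2$ in $\EE\|S\|_\op^2$. Taking the trace in \eqref{eq:HT} and using Jensen's inequality again gives $\EE\|S\|_\op^2\lesssim k+\log(kp_1)\lesssim k$. This proves (i).

(ii) Enlarge $n_1$ or $p_1$ so that $n_1n_2$ and $p_1p_2$ both lie in $[D,2D]$, where $D$ is their original maximum. Both factors now have aspect ratio at most $2N$. By symmetry we may assume $n_1p_1\le n_2p_2$, so that $n_1p_1\le2D$ and $n_2p_2\ge D$. By \eqref{eq:chevet},
\[
p_2\,\EE\Big\|\sum M_tM_t^\top\Big\|_\op+n_2\,\EE\Big\|\sum M_t^\top M_t\Big\|_\op\lesssim p_2(Np_1+n_1)+n_2(Nn_1+p_1)\lesssim ND .
\]
If $N\le D^{1/3}$, then $(n_2\wedge p_2)^2\ge D/(2N)\ge D^{2/3}/2$. The logarithms in (i) are then $O(n_2\wedge p_2)$, and (i), applied conditionally on the $M_t$, gives the claim.

If $N>D^{1/3}$, apply \eqref{eq:BBH} conditionally on the $M_t$. The last display controls its first two terms. The covariance has norm $\|\sum_t\mathrm{vec}(M_t)\mathrm{vec}(M_t)^\top\|_\op$, whose mean is $O(N+D)$. Finally $(N+D)\log^3(2D)\lesssim ND$.
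\end{proof}

\subsection{Random conjugation}

\begin{lemma}\label{lem:conj}
Let $\Xi_0\in\RR^{q\times q}$ have trace zero, and let $O$ be Haar distributed on the orthogonal group. For every seminorm on $\RR^{q\times q}$,
\[
\EE\|O\Xi_0O^\top\|\lesssim q^{-1/2}\|\Xi_0\|_\op\,\EE\|G\| .
\]
\end{lemma}

\begin{proof}
For fixed $M$, the function $f_M(O)=\langle O\Xi_0O^\top,M\rangle$ is Lipschitz in Frobenius norm with constant $2\|\Xi_0\|_\op\|M\|_F$. For $q\ge3$ it has mean zero on each connected component of the group. A centred $1$-Lipschitz function on $SO(q)$ has sub-Gaussian norm $O(q^{-1/2})$ \cite[Theorem 5.2.7]{Ver}. Hence $f_M$ has sub-Gaussian norm $O(q^{-1/2}\|\Xi_0\|_\op\|M\|_F)$. For $q\le2$ the same holds because $f_M$ is centred and bounded by $\sqrt2\|\Xi_0\|_\op\|M\|_F$.

Talagrand's comparison inequality \cite[Corollary 8.6.3]{Ver} states that a centred process whose increments have sub-Gaussian norm at most $\kappa\|M-M'\|_F$ has expected supremum $O(\kappa\,\EE\sup_M\langle G,M\rangle)$. Apply it to $f_M$, which is linear in $M$, on the dual unit ball of the seminorm.
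\end{proof}

\end{document}
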